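# Knockoffs for Unknown Mixtures: The Price of a Hidden Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Knockoffs are often generated by fitting a latent variable model to the features and treating the fit as the truth. For a single Gaussian, the estimation step can be made harmless. We prove that for mixtures it cannot, even when the model is correct and computation is unlimited. Suppose the features follow an unknown Gaussian mixture or Naive Bayes model with about $D$ parameters, and that $n$ of the $N$ observed rows are labeled. Up to logarithms, the best valid knockoffs are as far from the original features as oracle knockoffs for only $\min\{n,N/D\}$ rows. Sample splitting is therefore optimal. When $N\ge D^2$, the loss follows from false discovery control alone, and it occurs even if the features are in fact independent. For $n=N\ge D^2$, knockoffs need $n\beta^2\approx D$ to find a linear effect of size $\beta$. A procedure that looks at the response has an equally general error guarantee and needs only $n\beta^2\approx1$.

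## 1 INTRODUCTION

Feature selection asks which variables carry information about an outcome once all the others are known. The Model-X knockoff procedure (Candès et al., 2018) answers this question while controlling the false discovery rate (FDR), for every response and every importance statistic. In exchange it needs the feature distribution $P^X$.

Latent variable models made the procedure practical. Sesia et al. (2019) gave a knockoff sampler for hidden Markov models. Gimenez, Ghorbani and Zou (2019) gave one for Bayesian networks, including Gaussian mixtures and Naive Bayes. In applications these models are fitted to the very rows that receive knockoffs. Gimenez et al. expected the guarantee to survive this step, because fitting reduces the Kullback–Leibler error of the model.

Existing theory does not settle the matter. The robustness bounds of Barber, Candès and Samworth (2020) and Berrett et al. (2020) need the estimation error, accumulated over all labeled rows, to be small. That requirement can be very wasteful. By conditioning on a sufficient statistic, Huang and Janson (2020) obtain exact knockoffs for an unknown $d$-dimensional Gaussian once $n>2d$, and their simulations show little loss of power. Approximate versions of such conditioning were then developed for testing in models without a useful sufficient statistic, including mixtures (Barber and Janson, 2022; Bhaduri et al., 2025). This suggests that a better sampler might remove the cost of estimation for mixtures too. Other results allow inaccurate knockoffs but restrict the statistic (Fan et al., 2025).

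The known impossibility results have different causes: an unrestricted feature distribution (Shah and Peters, 2020), limited computation (Bates et al., 2021), or an unfavorable design (Li and Fithian, 2021). None applies to a well-conditioned parametric model.

**Our Contributions.** First, we determine up to logarithms how far valid knockoffs can move from the data when the features follow an unknown mixture. The lower bound covers every sampler, including those that couple the rows arbitrarily. Second, we prove a version that assumes only FDR control and holds at a single distribution with independent features. It implies that fitting a mixture in sample has worst-case FDR tending to one. Third, we find the detection threshold of knockoffs in this setting. It is worse by a factor $D$ than that of another valid procedure, which is allowed to use the response when accounting for the unknown $P^X$.

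## 2 KNOCKOFF BACKGROUND

The matrix $X\in\mathbb R^{N\times d}$ has i.i.d. rows $x_i\sim P$ and columns $X_j$. The first $n$ rows have responses, drawn independently from an arbitrary kernel $P^{Y|X}$. Feature $j$ is *null* if it is independent of the response given the other features.

A *sampler* is any Markov kernel that takes $X$, but not $Y$, and returns $\tilde X\in\mathbb R^{N\times d}$. By convention $\tilde x_i=x_i$ for $i>n$. A *feature statistic* $W=w([X,\tilde X],Y)\in\mathbb R^d$ must have the flip-sign property: swapping $X_j$ and $\tilde X_j$ changes the sign of $W_j$ and nothing else. It may use the unlabeled rows. For a fixed target $q\in(0,1)$, the procedure selects $\{j:W_j\ge t\}$, where $t$ is the smallest nonzero value among the $|W_j|$ such that
$$1+\#\{j:W_j\le-t\}\le q\,\#\{j:W_j\ge t\}.$$
It selects nothing if there is no such value. If the law of $[X,\tilde X]$ is invariant under all swaps, the FDR is at most $q$ (Candès et al., 2018, Theorem 3.4).

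We assume that $P$ is a mixture of $K\ge2$ components with arbitrary weights. The class $\mathcal P$ is any one of the following.

| Class | Components | $D$ |
|---|---|---|
| Gaussian mixture | $\mathcal N(\mu_k,\Sigma_k)$ with $\mu_k\in[-1,1]^d$ and $\frac12I\preceq\Sigma_k\preceq2I$ | $Kd^2$ |
| Location mixture | $\mathcal N(\mu_k,I)$ with $\mu_k\in[-1,1]^d$ | $Kd$ |
| Naive Bayes | product laws on $\{\pm1\}^d$ with means in $[-\frac12,\frac12]$ | $Kd$ |

Each class contains a reference law $P_0$. It is $\mathcal N(0,I)$ in the first two cases and the uniform law in the third.

**Definition 2.1.** The *separation* of feature $j$ is $\Delta_j=|X_j-\tilde X_j|^2$, where $|\cdot|$ is the Euclidean norm. The *exchangeability error* and the *worst-case FDR* of a sampler are
$$\varepsilon_j=\sup_{P\in\mathcal P}d_{TV}\big([X,\tilde X],\,[X,\tilde X]_{swap(j)}\big),\qquad \alpha=\sup_{P\in\mathcal P,\ P^{Y|X},\ w}\mathrm{FDR}.$$

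When $P$ is known, exact knockoffs have $\Delta_j$ of order $n$. The useless choice $\tilde X=X$ has $\Delta_j=0$. Separation thus acts as an effective sample size.

Throughout, $\ell=\log^2(NKd)$. Limits are taken as $d\to\infty$, with $n$, $N$ and $K$ depending on $d$ subject only to
$$\ell^{16}\le d.$$
This allows $N$ to be as large as $\exp(d^{1/33})$.

## 3 GENERATING KNOCKOFFS FROM UNKNOWN LATENT VARIABLE MODELS

**Sample Splitting** We begin with the sampler that turns out to be optimal. Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Fix a finite set $\mathcal P_{\rm net}\subset\mathcal P$ that contains $P_0$ and approximates every member of $\mathcal P$ within Hellinger distance $1/(Nd)$. A net of mesh $(NKd)^{-C}$ in the $O(D)$ bounded parameters gives $\log|\mathcal P_{\rm net}|\le CD\sqrt\ell$. Put
$$n_{\rm eff}=\min\{n,N/D\},\qquad m=\big\lfloor\min\{n,N/(D\ell^2)\}\big\rfloor .$$

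> **Algorithm 1: Split Knockoff Sampling Procedure**
>
> 1. Let $\hat P$ maximize the likelihood of rows $m+1,\dots,N$ over $\mathcal P_{\rm net}$.
> 2. For each $i\le m$, draw a component from the posterior given $x_i$ under $\hat P$. Then draw a knockoff $\tilde x_i$ for that component.
> 3. Set $\tilde x_i=x_i$ for $i>m$.

Step 2 is the sampler of Gimenez et al. (2019), which is exact for $\hat P$. For a Gaussian component we use cross-covariance $\Sigma_k-I/2$. For a product component we use an independent draw.

**Theorem 3.1.**

(a) *For every sampler and every feature $j$,*
$$\inf_{P\in\mathcal P}\mathbb P_P\big(\Delta_j\ge\ell^{20}\max\{1,n_{\rm eff}\}\big)\le\varepsilon_j+o(1).$$

(b) *Algorithm 1 has $\max_j\varepsilon_j=o(1)$ and $\alpha\le q+o(1)$. If $m\to\infty$, then $\mathbb P_P(\Delta_j\ge m/2)\to1$ uniformly in $P\in\mathcal P$ and $j$.*

The proofs are in Appendices A.4 and A.1. To recover the oracle separation, a mixture of two Gaussians therefore needs $N\approx nd^2$ rows. For one Gaussian, the sampler of Huang and Janson needs no unlabeled rows once $n>2d$.

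Two hopes remain after Theorem 3.1. A sampler might control the FDR without being nearly exchangeable. It might also be cautious only at difficult distributions. The next result removes both.

**Theorem 3.2.** *For every sampler and every fixed $\eta>0$,*
$$\mathbb P_{P_0}\Big(\#\big\{j:\Delta_j\ge\ell^{20}\max\{N/D,\sqrt N\}\big\}\ge\eta d\Big)\le\alpha+o(1).$$

The proof is in Appendix A.5. For $N\ge D^2$ the threshold is again $N/D$, up to logarithms.

As an example, take $n=N$, fit any member of $\mathcal P$ to the data, and apply Step 2 to every row. Given the data and the sampled components, each knockoff entry has variance at least $1/2$. All separations are therefore at least of order $n$, with probability tending to one. Hence $\alpha\to1$ whenever $\min\{D,\sqrt n\}/\ell^{20}\to\infty$.

Both lower bounds pass to larger classes. In particular, they hold with $D=Kd$ for binary hidden Markov models with $K$ states, site-dependent emissions and unrestricted transitions, since these contain Naive Bayes.

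**A Hidden Subpopulation** We outline the argument. We add to $P_0$ some rare components, of total weight about $\lambda\approx D/N$. Given their parameters, membership can be read from a block $A$ of features. Without the parameters, there are too few members to locate them. The members are also slightly shifted in a feature $j\notin A$. A response that depends on membership, through the features in $A$, leaves $j$ null but shows the statistic where the shift is.

The sampler cannot find the members. It could still try to balance $X_j-\tilde X_j$ over every plausible set of members, just as a sufficient statistic balances all plausible parameters at once. Our main technical step, Lemma A.2, shows that this is impossible. For typical data and *every* bounded vector $v$, the sum of $v$ over the members spreads over a range of order at least $\sqrt\lambda\,|v|$ under the posterior. Once $\Delta_j\gg1/\lambda$, a likelihood ratio therefore tells the original column from its knockoff.

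## 4 POWER ANALYSIS: THE COST OF IGNORING THE RESPONSE

We compare knockoffs with a procedure that checks only those model errors that matter for the observed response.

**Response-Aware Selection** Let $\rho^2=D\ell/N$ and $\mathcal C=\{P\in\mathcal P_{\rm net}:H(P,\hat P)\le\rho\}$. Define
$$e_{P,j}(x_{-j})=\mathbb E_P[\tanh x_j\mid x_{-j}],\qquad R_j(P)=\sum_{i\le n}\tanh(Y_i)\big(\tanh x_{ij}-e_{P,j}(x_{i,-j})\big).$$
Select $j$ when $\min_{P\in\mathcal C}|R_j(P)|>\sqrt{n\ell}$. This combines the confidence-set method of Berger and Boos (1994) with a residual covariance statistic of the kind studied by Shah and Peters (2020).

We evaluate power on an easy problem. Fix an integer $s_0\ge1/q$ and draw a uniformly random set $S$ of $s_0$ features. For $0<\beta\le1/s_0$, let
$$x_i\sim P_0,\qquad Y_i=\beta\sum_{j\in S}x_{ij}+\mathcal N(0,1).\tag{1}$$

**Theorem 4.1.** *Let $n=N\ge D^2$.*

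(a) *If $n\beta^2\le D\ell^{-21}$, then for every sampler and every feature statistic, the probability of selecting anything under (1) is at most $2\alpha+o(1)$.*

(b) *If $n\beta^2\ge D\ell^3$, Algorithm 1 with $W_j=\langle X_j-\tilde X_j,Y\rangle$ selects all of $S$ with probability tending to one.*

(c) *Response-aware selection makes a false discovery with probability $o(1)$, uniformly over $P\in\mathcal P$ and all $P^{Y|X}$. Under (1), it selects exactly $S$ with probability tending to one if $n\beta^2\ge\ell^3$.*

The proof is in Appendix A.6.

**Discussion** A hidden variable makes knockoffs easy to sample when its parameters are known and expensive when they are not. To keep the full Model-X guarantee without this loss, one must collect about $D$ unlabeled rows per label or use the response in the calibration.

The results have limits. The logarithmic factors are large, so the theorems describe rates and give no numerical verdict on a particular data set. Maximizing over $\mathcal P_{\rm net}$ is not computationally efficient. The statistic that breaks FDR control is built for that purpose, and a given familiar statistic may behave better. Finally, the construction uses rare components. The optimal separation for mixtures with weights bounded away from zero remains open, as does the need for the term $\sqrt N$ in Theorem 3.2.

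# APPENDIX

## A Proofs

We take $d$ large. The positive constants $c,C$ may depend on $q$ and on the fixed integers $s_0$ and $s$. A quantity is *negligible* if its absolute value is at most $e^{-c\ell}$. It stays negligible when multiplied by a fixed power of $NKd$.

### A.1 Proof of Theorem 3.1(b): Validity of Sample Splitting

Every $P\in\mathcal P$ has a positive density with respect to $P_0$. So feature $j$ is null exactly when $P^{Y|X}$ agrees $P_0$-almost everywhere with a kernel that ignores $x_j$. The null set therefore does not depend on $P$.

Replacing $P$ by its nearest point in $\mathcal P_{\rm net}$ changes the law of all the data by at most $1/d$ in total variation. We may thus assume $P\in\mathcal P_{\rm net}$. At least $N/2$ rows are used for fitting. Markov's inequality for the square root of each likelihood ratio gives
$$\mathbb P\big(H(\hat P,P)>\rho\big)\le|\mathcal P_{\rm net}|\,e^{-N\rho^2/4}\le e^{CD\sqrt\ell-D\ell/4}=o(1).\tag{2}$$
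Outside this event, $d_{TV}(P^{\otimes m},\hat P^{\otimes m})\le\sqrt m\,\rho\le\ell^{-1/2}$.

The joint law is therefore within $o(1)$ of a *surrogate law* in which, given the remaining rows, the first $m$ rows are i.i.d. from $\hat P$. Under the surrogate law the knockoffs are exact, conditionally on the remaining rows and their responses. This proves the bounds on $\varepsilon_j$ and $\alpha$. Under the same conditioning, $\Delta_j$ is a sum of $m$ i.i.d. terms with mean at least one and bounded variance. Chebyshev's inequality finishes the proof. ∎

### A.2 A Prior on Hidden Subpopulations

Fix a set $B$ of $s$ features, with $s$ constant, and let $A$ be its complement.

For location mixtures and Naive Bayes, put $t(x)=x_A$ and $\|\theta\|_*=\|\theta\|_\infty$. For Gaussian mixtures, put $t(x)=(x_jx_k)_{j<k;\,j,k\in A}$ and $\|\theta\|_*=\|M_\theta\|_{\rm op}$. Here $M_\theta$ is the symmetric matrix with zero diagonal and entries $\theta_{jk}$. In all cases $\|\theta\|_*\le\sqrt2|\theta|$, and the dimension $p$ of $t$ satisfies $p\ge D/(3K)$ and $p\ge d/2$.

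The function $\Lambda(\theta)=\log\mathbb E_{P_0}e^{\langle\theta,t\rangle}$ equals $|\theta|^2/2$, $\sum_j\log\cosh\theta_j$ and $-\frac12\log\det(I-M_\theta)$ in these three cases. Taylor expansion gives
$$\big|\Lambda(\theta)-|\theta|^2/2\big|\le\|\theta\|_*|\theta|^2\qquad\text{when }\|\theta\|_*\le1/2.\tag{3}$$

Choose $b\in[0,1/(s\ell)]^B$ and a number $\lambda$ with $\ell^{-15}/N\le\lambda\le\ell^{-15}\min\{1,D/N\}$. All estimates below are uniform in $B$, $b$ and $\lambda$. Set
$$\kappa=K-1,\qquad\tau=\ell^2/p,\qquad u=\lambda e^{-\ell^2/2}/\kappa,\qquad h(x)=e^{\langle b,x_B\rangle},$$
$$\Theta=\big\{\vartheta\in\mathbb R^p:\ \big||\vartheta|^2-\ell^2\big|\le1,\ \|\vartheta\|_*\le\ell^{-3}\big\}.$$
By (3), $|\Lambda-\ell^2/2|\le1$ on $\Theta$.

For $\theta=(\theta_1,\dots,\theta_\kappa)\in\Theta^\kappa$, define
$$\frac{dP_\theta}{dP_0}(x)=\frac1{Z(\theta)}\Big(1+u\,h(x)\sum_{k=1}^\kappa e^{\langle\theta_k,t(x)\rangle}\Big).$$
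This mixture belongs to $\mathcal P$. Component $0$ is $P_0$, and each other component has weight at most $6\lambda/\kappa$.

Draw $\theta$ from the density proportional to $Z(\theta)^N\prod_k\mathbf 1_\Theta(\theta_k)\,\mathcal N(\theta_k;0,\tau I)$. Then draw $N$ rows from $P_\theta$, with component labels $z_i\in\{0,\dots,\kappa\}$. Call the joint law $Q$, and write
$$y_i=\mathbf 1\{z_i\ne0\},\qquad I_k=\{i:z_i=k\},\qquad t_i=t(x_i),\qquad t_J=\sum_{i\in J}t_i .$$
The factor $Z(\theta)^N$ cancels the normalizing constants of the rows. Integrating out $\theta$, the density of $(z,X)$ with respect to counting measure and $P_0^{\otimes N}$ is
$$\omega(z,X)=\text{const}\cdot\prod_{i:z_i\ne0}u\,h(x_i)\ \prod_{k=1}^\kappa e^{\tau|t_{I_k}|^2/2}\,G(t_{I_k}).\tag{4}$$
Here $G(V)=\mathbb P(\tau V+\sqrt\tau g\in\Theta)$ for a standard Gaussian vector $g$.

Except with negligible probability, $\tau|g|^2=\ell^2(1+O(\sqrt{\ell/p}))$ and $\sqrt\tau\|g\|_*\le C\ell^{3/2}/\sqrt d$. These are the usual tail bounds for a chi-squared variable, a Gaussian maximum and the norm of a Gaussian matrix. Since $d\ge\ell^{16}$, it follows that
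$$1-G(V)\text{ is negligible whenever }\tau|V|\le\ell^{-4}.\tag{5}$$

**Lemma A.1.** *The following hold except with negligible $Q$-probability.*

(T1) *All entries of $X$ lie in $[-\ell,\ell]$. For all $i\ne i'$, $\big|\tau|t_i|^2-\ell^2\big|\le1$ and $\tau|\langle t_i,t_{i'}\rangle|\le2\ell^5/\sqrt p$.*

(T2) *For all $k\ge1$ and $J\subset\{1,\dots,N\}$, $\tau|t_{I_k\setminus J}|\le2\ell^{-5}$ and $\tau|\langle t_J,t_{I_k\setminus J}\rangle|\le2\ell^{-2}|J|$.*

(T3) *For all $i$, $y_i=\hat y_\theta(x_i)$, where $\hat y_\theta(x)=\mathbf 1\{\max_k\langle\theta_k,t(x)\rangle>\ell^2/2\}$.*

*Proof.* Given $\theta$, each $|I_k|$ with $k\ge1$ is binomial with mean at most $6\lambda N/\kappa\le36p\ell^{-15}$. Put $\bar m=p\ell^{-14}\ge\ell^2/2$. By the Chernoff bound, all these sizes are at most $\bar m$ except with negligible probability. Condition on $\theta$ and on such labels. The rows are now independent, and the law of each $t_i$ is its $P_0$-law tilted by some $\vartheta\in\Theta\cup\{0\}$.

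The bound on the entries is a Gaussian tail bound. In the Gaussian cases, chi-squared concentration gives $|x_{i,A}|^2=|A|(1+O(\ell^{-3}))$. In the binary case $|x_{i,A}|^2=|A|$. For the quadratic statistic, $2|t(x)|^2=|x_A|^4-\sum_{j\in A}x_j^4$, and the last sum is at most $\ell^2|x_A|^2$. Thus $|t_i|^2=p(1+O(\ell^{-3}))$ in every case.

For a unit vector $\nu$, (3) gives
$$\log\mathbb E\,e^{\pm\ell^{-2}\langle\nu,t_i\rangle}=\Lambda(\vartheta\pm\ell^{-2}\nu)-\Lambda(\vartheta)\le C.$$
Hence, if $V$ is independent of $(t_i)_{i\in J}$,
$$|\langle t_J,V\rangle|\le\ell^3|J|\,|V|\tag{6}$$
except with probability $2e^{-(\ell-C)|J|}$. The sum of these probabilities over all nonempty $J$ is negligible. Taking $J=\{i\}$ and $V=t_{i'}$ completes (T1). We may also assume (6) for $V=t_{I_k\setminus J}$, for all $k$ and $J$.

Write $I=I_k$. For $J\subset I$, the identity $|t_{I\setminus J}|^2=\langle t_{I\setminus J},t_I\rangle-\langle t_{I\setminus J},t_J\rangle$ and (6) give $|t_{I\setminus J}|\le|t_I|+\ell^3|J|$. Consequently
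$$|t_I|^2=\sum_{i\in I}\big(|t_i|^2+\langle t_i,t_{I\setminus\{i\}}\rangle\big)\le\bar m\big(2p+\ell^3|t_I|+\ell^6\big).$$
So $|t_I|\le\bar m\ell^3+\sqrt{3\bar mp}$, and $|t_{I\setminus J}|\le2p\ell^{-7}$ for every $J$. Together with (6), this proves (T2).

If $z_i=0$, then $\langle\theta_k,t_i\rangle>\ell^2/2$ has probability at most $e^{\Lambda(\theta_k/2)-\ell^2/4}$. If $z_i=k$, the opposite inequality has probability at most $e^{\ell^2/4+\Lambda(\theta_k/2)-\Lambda(\theta_k)}$. Both bounds are at most $e^{2-\ell^2/8}$, which proves (T3). ∎

### A.3 No Displacement Balances the Hidden Subpopulation

Let $\mathcal X$ be the set of matrices that satisfy (T1) and for which $\delta(X)=Q(\text{(T2) fails}\mid X)$ is at most $Q(\text{(T2) fails})^{1/2}$. On $\mathcal X$ the number $\delta(X)$ is negligible. By Markov's inequality, so is $Q(X\notin\mathcal X)$.

**Lemma A.2.** *For all $X\in\mathcal X$, all nonzero $v\in[-2,2]^N$, all $T_0\in\mathbb R$ and all $r\ge1$,*
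$$Q\Big(\sum_iv_iy_i\in[T_0,T_0+r]\ \Big|\ X\Big)\le\frac{Cr}{\sqrt\lambda\,|v|}+\delta(X).$$

The proof bounds the second moment of a pseudo-likelihood score, a device used by Chatterjee (2007). Here we exploit that the leading interaction between labels is a Gram matrix and enters with a favorable sign.

*Proof.* Fix $X\in\mathcal X$. Probabilities and expectations refer to $\mu=Q(\cdot\mid X)$. Put
$$\pi_i=\mu(y_i=1\mid z_{-i}),\qquad T=\sum_iv_iy_i,\qquad\Psi=\sum_iv_i(y_i-\pi_i).$$

*Step 1: conditional odds.* Call $z$ *regular* if $\tau|t_{I_k}|\le\ell^{-4}/2$ and $\tau|\langle t_i,t_{I_k\setminus\{i\}}\rangle|\le1$ for all $i$ and all $k\ge1$. A configuration satisfying (T2) is regular. By (T1) and (T2), it stays regular when two labels are set to zero.

Changing two labels moves each $\tau t_{I_k}$ by at most $C\ell^2/\sqrt p\le C\ell^{-6}$. By (5), all factors $G$ in (4) are then negligibly far from one at every configuration within two changes of a regular one. At a regular $z$, the conditional odds of $z_i=k$ against $z_i=0$ therefore equal, up to negligible relative error,
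$$a_{ik}=u\,h(x_i)\exp\big(\tau|t_i|^2/2+\tau\langle t_i,t_{I_k\setminus\{i\}}\rangle\big)\in[c\lambda/\kappa,\ C\lambda/\kappa].$$
In particular, $c\lambda\le\pi_i\le C\lambda$ at regular configurations. Put $a_{i0}=1$, $a_{i+}=\sum_{k\ge0}a_{ik}$ and $\bar a_{ik}=a_{ik}/a_{i+}$.

*Step 2: $\mathbb E\Psi^2\le C\lambda|v|^2$.* The diagonal terms sum to at most $(C\lambda+\delta)|v|^2$.

Now fix $i\ne i'$. If $z_i=z_{i'}=0$, let $z^{kl}$ be $z$ with these two labels replaced by $k$ and $l$. Then
$$\mathbb E(y_i-\pi_i)(y_{i'}-\pi_{i'})=\sum_{z:\,z_i=z_{i'}=0}\mu(z)\,U_{ii'}(z),$$
$$U_{ii'}(z)=\sum_{k,l\ge0}\frac{\mu(z^{kl})}{\mu(z)}\,\big[(y_i-\pi_i)(y_{i'}-\pi_{i'})\big](z^{kl}).$$
If $z$ is not regular, every $z^{kl}$ violates (T2). Such $z$ contribute at most $\delta$ in absolute value.

For regular $z$, put $\epsilon=e^{\tau\langle t_i,t_{i'}\rangle}-1$. Up to negligible relative error,
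$$\mu(z^{kl})/\mu(z)=a_{ik}\,a_{i'l}\,\big(1+\epsilon\mathbf 1\{k=l\ne0\}\big).$$
These weights sum to at most $2$, so using them as exact changes $U_{ii'}$ negligibly. With these weights, $1-\pi_i$ equals $1/a_{i+}$ if $l=0$, and $1/(a_{i+}+\epsilon a_{il})$ if $l\ge1$.

The factor $y_{i'}-\pi_{i'}$ has mean zero given $k$. We may therefore subtract any function of $k$ from $y_i-\pi_i=(1-\pi_i)-\mathbf 1\{k=0\}$. This lets us replace it by
$$(1-\pi_i)-\frac1{a_{i+}}=-\frac{\epsilon\,a_{il}}{a_{i+}(a_{i+}+\epsilon a_{il})}\,\mathbf 1\{l\ge1\}.$$
For $l\ge1$, the other factor is $(1+O(\epsilon))/a_{i'+}$, and the weights summed over $k$ give $a_{i+}a_{i'l}(1+O(\epsilon))$. By (T1), $\epsilon^2\le C\ell^{10}/p$. Hence, up to a negligible term,
$$U_{ii'}(z)=-\tau\langle t_i,t_{i'}\rangle\sum_{l\ge1}\bar a_{il}\bar a_{i'l}+O\Big(\frac{\ell^{10}\lambda^2}{p\kappa}\Big).$$

For a fixed regular $z$, multiply by $v_iv_{i'}$ and sum over all pairs $i\ne i'$ with zero labels. The main terms give
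$$-\tau\sum_{l\ge1}\Big|\sum_{i:z_i=0}v_i\bar a_{il}t_i\Big|^2+\tau\sum_{l\ge1}\sum_{i:z_i=0}v_i^2\bar a_{il}^2|t_i|^2\le C\ell^2\lambda^2|v|^2\le\lambda|v|^2 .$$
For the remainders, use $\sum_{i,i'}|v_iv_{i'}|\le N|v|^2$ and $\lambda N/(p\kappa)\le6\ell^{-15}$. They sum to $O(\ell^{-5}\lambda|v|^2)$. All negligible terms, including those from $\delta$, sum to $o(\lambda|v|^2)$ because $\lambda\ge\ell^{-15}/N$. This proves Step 2.

*Step 3: summation by parts.* Let $\varphi(x)$ be $x-T_0$ clipped to $[-2,r+2]$, and let $T_{-i}=T-v_iy_i$. Conditioning on $z_{-i}$ in each term gives
$$\mathbb E[\varphi(T)\Psi]=\sum_i\mathbb E\Big[\pi_i(1-\pi_i)\,v_i\big(\varphi(T_{-i}+v_i)-\varphi(T_{-i})\big)\Big].$$
Every integrand is nonnegative, since $\varphi$ is nondecreasing. If $z$ is regular and $T\in[T_0,T_0+r]$, the $i$th integrand is at least $c\lambda v_i^2$. By Cauchy–Schwarz and Step 2,
$$c\lambda|v|^2\,\mu\big(T\in[T_0,T_0+r],\ z\text{ regular}\big)\le3r\,(\mathbb E\Psi^2)^{1/2}\le Cr\sqrt\lambda\,|v|.$$
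Irregular configurations have probability at most $\delta$. ∎

Let $L(y;X)$ be the conditional probability of $y=(y_1,\dots,y_n)$ given $X$, computed from (4). That formula defines $L$ for any real matrix.

**Lemma A.3.** *Let $X\in\mathcal X$. Let $X'$ have entries in $[-\ell,\ell]$ and differ from $X$ only in the labeled entries of the columns in $B$. Put $v=\sum_{j\in B}b_j(X'_j-X_j)$. If $\lambda|v|^2\ge1$, then*
$$Q\big(L(y;X')\ge L(y;X)\mid X\big)\le C(\lambda|v|^2)^{-1/4}+\delta(X).$$

*Proof.* We have $v\in[-2,2]^N$, and $v_i=0$ for $i>n$. The columns in $B$ enter (4) only through $h$. Thus $L(y;X')/L(y;X)=e^{T-T_0}$, where $T=\sum_iv_iy_i$ and $T_0=\log\mathbb E[e^T\mid X]$. Markov's inequality gives $Q(T>T_0+r\mid X)\le e^{-r}$. Apply Lemma A.2 with $r=(\lambda|v|^2)^{1/4}$. ∎

Any sampler produces $\tilde X$ independently of $(\theta,z)$ given $X$. Lemma A.3 therefore also applies when $X'$ is built from $\tilde X$.

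### A.4 Proof of Theorem 3.1(a): Optimal Separation

Suppose first that $n_{\rm eff}=n$. Under $P_0$, all entries of $X_j$ lie in $[-\ell,\ell]$ with probability $1-o(1)$. The same then holds for $\tilde X_j$ with probability at least $1-\varepsilon_j-o(1)$. When both hold, $\Delta_j\le4\ell^2n$, which proves the claim.

Otherwise, take $B=\{j\}$, $b=1/\ell$ and $\lambda=\ell^{-15}\min\{1,D/N\}$. Let $F$ be the event in the theorem, which is $\{\Delta_j\ge\ell^5/\lambda\}$. Let $X'$ be $X$ with column $j$ replaced by $\tilde X_j$, and let $\hat y=(\hat y_\theta(x_i))_{i\le n}$.

Define $E_\theta\subset F$ by two further conditions:

- All entries of $X_j$ lie in $[-\ell,\ell]$.
- Either some entry of $\tilde X_j$ lies outside $[-\ell,\ell]$, or $L(\hat y;X)>L(\hat y;X')$.

On $F$ we have $\lambda|v|^2\ge\ell^3$. So (T3) and Lemma A.3 give $Q(F\setminus E_\theta)=o(1)$.

Swapping $X_j$ with $\tilde X_j$ preserves $F$ and $\hat y$, and it maps $E_\theta$ into $F\setminus E_\theta$. For every $\theta$ it follows that
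$$\mathbb P_{P_\theta}(F)\le\varepsilon_j+2\,\mathbb P_{P_\theta}(F\setminus E_\theta).$$
Averaging over $\theta$ completes the proof. ∎

### A.5 Proof of Theorem 3.2: Failure of FDR Control

We first show that the sampler cannot distinguish $Q$ from $P_0$. The argument is a truncated second moment calculation, as in Ingster and Suslina (2003).

**Lemma A.4.** *If also $\lambda\le\ell^{-15}N^{-1/2}$, the law of $X$ under $Q$ is within $o(1)$ of $P_0^{\otimes N}$ in total variation.*

*Proof.* The support of $z$ is its set of nonzero labels. Let $f(X)$ be the sum of $\omega(z,X)$ over those $z$ whose support has size at most $\sqrt N$ and for which (T1) and (T2) hold. The expected support size is at most $6\lambda N=o(\sqrt N)$. So $\mathbb E_{P_0}f=1-o(1)$.

For such $(z,X)$ and $J\subset I_k$,
$$\tau\big(|t_{I_k}|^2-|t_{I_k\setminus J}|^2\big)=\tau\sum_{i\in J}\big(|t_i|^2+\langle t_i,t_{I_k\setminus\{i\}}\rangle\big)+\tau\langle t_J,t_{I_k\setminus J}\rangle\le(\ell^2+2)|J|.$$
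Now let $J$ be any subset of the support, and let $z''$ be $z$ with the labels in $J$ set to zero. Applying the last bound to each component, and using (4) and (5), gives
$$\omega(z,X)\le(C\lambda/\kappa)^{|J|}\,\omega(z'',X).$$

Expand $f^2$ as a sum over pairs $(z,z')$, and take $J$ to be the intersection of their supports. Then $\omega(z'',X)$ and $\omega(z',X)$ depend on disjoint sets of rows. Under $P_0$ they are independent, with means $Q(z'')$ and $Q(z')$. Given $z''$ and $J$, there are $\kappa^{|J|}$ choices of $z$. Therefore
$$\mathbb E_{P_0}f^2\le\sum_{z':\,|\mathrm{supp}\,z'|\le\sqrt N}Q(z')\sum_{J\subset\mathrm{supp}\,z'}(C\lambda)^{|J|}\le(1+C\lambda)^{\sqrt N}=1+o(1).$$
Thus $f\to1$ in $L^2(P_0^{\otimes N})$. The density of $X$ under $Q$ is at least $f$ and differs from it by $o(1)$ in $L^1$. ∎

Take $\lambda=\ell^{-15}\min\{D/N,N^{-1/2}\}$. Call $j$ *separated* if $\Delta_j\ge\ell^5/\lambda$, which is the threshold in the theorem. Fix $B$ of size $s$. Draw $b$ uniformly from $[0,1/(s\ell)]^B$, and then draw $(\theta,z,X)$ from the corresponding $Q$. Independently draw $\gamma\sim\mathcal N(0,I_A)$.

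*The response.* Let
$$Y_i=\langle\gamma,x_{i,A}\rangle+\hat y_\theta(x_i).$$
This is a linear model with a subpopulation effect. For fixed $(\gamma,\theta)$ it is a function of $x_{i,A}$, so every feature in $B$ is null.

*The statistic.* For fixed $(b,\gamma)$, define $W$ as follows.

1. Consider all matrices $X'_A$ whose $j$th column is $X_j$ or $\tilde X_j$. Look for pairs $(X'_A,y')$ with $y'\in\{0,1\}^n$ and $Y_i=\langle\gamma,x'_{i,A}\rangle+y'_i$ for all $i\le n$. Return $W=0$ unless there is exactly one such pair.
2. Complete $X'_A$ by choosing $X_j$ or $\tilde X_j$ for each $j\in B$, allowing only columns with entries in $[-\ell,\ell]$. Find the completions that maximize $L(y';X')$. Return $W=0$ if there are none.
3. For separated $j\in B$, put $W_j=1$ if every maximizer uses $X_j$, and $W_j=-1$ if every maximizer uses $\tilde X_j$. In all other cases put $W_j=0$.

The first two steps depend only on the unordered pairs $\{X_j,\tilde X_j\}$, so $W$ has the flip-sign property. The vector $\gamma$ has a density and is independent of the finitely many candidates. Step 1 therefore almost surely returns the true $X_A$ and $y'_i=\hat y_\theta(x_i)$. By (T3), $y'=y$ with probability $1-o(1)$.

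*The statistic identifies the originals.* A competing completion uses the knockoffs on some set $J\subset B$, and its vector in Lemma A.3 is $v_J=\sum_{j\in J}b_j(\tilde X_j-X_j)$. We must rule out cancellation in this sum.

By Lemma A.4, the law of $(b,X,\tilde X)$ is within $o(1)$ of the law in which $X\sim P_0^{\otimes N}$ and $b$ is independent of $(X,\tilde X)$. Work under the latter law, and suppose $J$ contains a separated feature $j$. With everything else fixed, the values of $b_j$ for which $|v_J|\le\sqrt{\Delta_j}/(s\ell^2)$ lie in an interval of length $2/(s\ell^2)$. They have probability at most $2/\ell$.

There are at most $2^s$ sets $J$. So with probability $1-o(1)$ under either law, $\lambda|v_J|^2\ge\ell/s^2$ for every $J$ containing a separated feature. By Lemma A.3, with probability $1-o(1)$ every such allowed completion has smaller likelihood than the true matrix. The true matrix is allowed by (T1). Hence $W_j=1$ for all separated $j\in B$, and all other coordinates vanish.

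*Conclusion.* If $B$ contains at least $1/q$ separated features, the procedure then selects exactly those features, and all of them are null. The FDR is at most $\alpha$ for each fixed $(b,\gamma,\theta)$. Averaging and using Lemma A.4 once more,
$$\mathbb P_{P_0}(B\text{ contains at least }1/q\text{ separated features})\le\alpha+o(1),$$
uniformly over $B$ of size $s$.

Finally, average over a uniformly random $B$. If at least $\eta d$ features are separated, the chance that $B$ contains fewer than $1/q$ of them tends to zero as $s\to\infty$, uniformly in $d$. Let $d\to\infty$ and then $s\to\infty$. ∎

### A.6 Proof of Theorem 4.1: Detection Thresholds

**(a)** Since $n=N\ge D^2$, the threshold in Theorem 3.2 is $\ell^{20}n/D$. The set $S$ is independent of $(X,\tilde X)$. So for every $\eta>0$, it contains a separated feature with probability at most $\alpha+s_0\eta+o(1)$.

Let $Y^0\sim\mathcal N(0,I_n)$ be independent noise, and put
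$$Y^*=Y^0+\frac\beta2\sum_{j\in S}(X_j+\tilde X_j).$$
Given $(X,\tilde X,S)$, both $Y$ and $Y^*$ are Gaussian with identity covariance. If $S$ contains no separated feature, their means are at distance at most $\beta s_0(\ell^{20}n/D)^{1/2}=o(1)$. Their conditional laws are then within $o(1)$ in total variation.

For fixed $S$, the map $([X,\tilde X],Y^0)\mapsto w([X,\tilde X],Y^*)$ has the flip-sign property. For the response $Y^0$ every feature is null, so its FDR equals its probability of selecting anything. That probability is at most $\alpha$. Adding the bounds and letting $\eta\to0$ gives $2\alpha+o(1)$.

**(b)** Here $m\beta^2\ge\ell/2$. Work under the surrogate law of Appendix A.1, conditionally on $\hat P$ and $S$. Each $W_j$ is a sum of $m$ i.i.d. variables with bounded subexponential norm. By exchangeability, their mean is $\frac\beta2\mathbb E(x_{1j}-\tilde x_{1j})^2\ge\beta/2$ for $j\in S$, and zero otherwise.

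Bernstein's inequality gives $\max_j|W_j-\mathbb EW_j|\le m\beta/8$ except with probability $2de^{-cm\beta^2}=o(1)$. On this event no statistic lies at or below $-\min_{j\in S}W_j$. Since $s_0\ge1/q$, all of $S$ is selected.

**(c)** As in Appendix A.1, we may assume that the true $P$ lies in $\mathcal P_{\rm net}$. By (2), $P\in\mathcal C$ with probability $1-o(1)$. For null $j$, the terms of $R_j(P)$ are independent and centered given $(X_{-j},Y)$, and each has range at most $2$. Hoeffding's inequality bounds the probability of any false discovery by $2de^{-\ell/2}+o(1)$.

Now assume (1) and fix $j\in S$. With probability $1-o(1)$, every $P\in\mathcal C$ satisfies $H(P,P_0)\le2\rho$. Fix any $P\in\mathcal P_{\rm net}$ with this property.

Since $e_{P_0,j}=0$, the value $|e_{P,j}(x_{-j})|$ is at most twice the Hellinger distance between the two conditional laws of $x_j$. By the triangle inequality, the $L^2(P_0)$ norm of that distance is at most $H(P_{-j},P_{0,-j})+H(P,P_0)\le4\rho$, where the subscript $-j$ denotes the marginal law of $x_{-j}$. Hence $\|e_{P,j}\|_{L^2(P_0)}\le8\rho$.

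The function $\mathbb E[\tanh Y\mid x_{-j}]$ is an odd, $1$-Lipschitz function of $\beta\sum_{k\in S\setminus\{j\}}x_k$. It follows that $|\mathbb E[\tanh(Y)e_{P,j}]|\le C\beta\rho$. Bernstein's inequality and a union bound over the net now give, with probability $1-o(1)$ and for all these $P$ at once,
$$\Big|\sum_i\tanh(Y_i)\,e_{P,j}(x_{i,-j})\Big|\le Cn\beta\rho+C\big(\sqrt{n\rho^2D\ell}+D\ell\big)\le Cn\beta\rho+C\ell\sqrt n .$$

Likewise, $\mathbb E[\tanh Y\mid x_j]$ is an odd increasing function of $\beta x_j$, with derivative at least $c$ on $[-1,1]$. So $\mathbb E[\tanh Y\tanh x_j]\ge c\beta$. By Hoeffding's inequality, with probability $1-o(1)$,
$$\min_{P\in\mathcal C}R_j(P)\ge(c-C\rho)\,n\beta-C\ell\sqrt n .$$
We have $\rho^2\le\ell/D\to0$ and $n\beta\ge\ell^{3/2}\sqrt n$. The right side therefore exceeds $\sqrt{n\ell}$, and $j$ is selected. A union bound over the $s_0$ features of $S$ completes the proof. ∎
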